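# The BFGS Method Can Be as Slow as Steepest Descent on the Dual of a Quadratic Program with Three Coupling Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proximal decomposition of a structured quadratic program produces a piecewise quadratic function with a Lipschitz gradient, which can be minimized by the BFGS method. For every sufficiently large $\kappa$ we construct a strongly convex function of this kind, in three variables and with condition number at most $\kappa$, on which the method is slow. Started at a suitable point with the identity matrix and exact line searches, it needs $\Omega(\kappa\log(1/\epsilon))$ iterations to reach any relative accuracy $\epsilon\le\kappa^{-14}$. In a second example, also started with the identity, every exact step has step length one and the asymptotic rate is $1-O(1/\kappa)$. All steps satisfy the strong Wolfe conditions for any sufficient decrease constant up to $1/2$. The known rate $1-\Omega(1/\kappa)$ for such line searches therefore has the correct order in every dimension $n\ge3$.

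AMS Subject Classifications: 90C53, 90C20, 65K05.

Key words: BFGS Method, Quadratic Programs, Decomposition, Rate of Convergence, Lower Bounds.

## SIGNIFICANCE AND EXPLANATION

A decomposition method coordinates the divisions of a large planning model by adjusting the prices of a few shared resources. Every new set of prices requires all the divisional problems to be solved again, so the number of adjustments governs the cost. Quasi-Newton methods are attractive here because, with only a few prices, they are expected to learn the curvature of the problem quickly.

We show that this expectation can fail with three prices. The steps can have exactly the right length, and pass the usual acceptance tests, while the iteration count grows with the condition number at the same order as for steepest descent.

## 1. Introduction

Consider the quadratic program

$$\min\ \Theta(\xi)\quad\text{subject to}\quad A\xi=\bar a,\quad D\xi=\bar d,\quad \xi\ge0, \tag{1.1}$$

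where $\Theta$ is a convex quadratic function, $D\xi=\bar d$ collects the block constraints, and $A\xi=\bar a$ consists of $n$ coupling constraints. The algorithm of [Ha, 1981] adds a proximal term with parameter $\lambda>0$ and center $\xi^0$, and dualizes the coupling constraints. It then applies the BFGS method to

$$f(x):=-\min\Big\{\Theta(\xi)+\tfrac1{2\lambda}|\xi-\xi^0|^2+\langle x,A\xi-\bar a\rangle:\ D\xi=\bar d,\ \xi\ge0\Big\}. \tag{1.2}$$

This function is convex, has a Lipschitz gradient, and is quadratic on each of finitely many polyhedra covering $\mathbb R^n$. It need not have a Hessian at its minimizer.

Write $\mathcal F(\mu,L)$ for the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. A function has *condition number at most* $\kappa$ if it lies in such a class with $L/\mu\le\kappa$. Steepest descent has worst-case rate $1-\Theta(1/\kappa)$ on these functions. Accelerated methods attain $1-\Omega(1/\sqrt\kappa)$, and in fixed dimension cutting plane methods have a rate independent of $\kappa$ ([Nesterov, 2004]). We ask where BFGS stands.

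The method converges superlinearly under additional differentiability assumptions ([Powell, 1976], [Griewank, 1991], [Rodomanov and Nesterov, 2021]). Without them, Wolfe line searches give linear convergence, with rate $1-\Omega(1/\kappa)$ ([Byrd and Nocedal, 1989], [Jin, Jiang and Mokhtari, 2024]).

On the negative side, BFGS can fail on nonconvex functions ([Dai, 2002 and 2013], [Mascarenhas, 2004]). On nondifferentiable functions, studied in [Lewis and Overton, 2013], it can fail despite convexity ([Xie, 2026]) or converge at arbitrarily slow linear rates ([arXiv:2612.20730]). Smooth strongly convex examples such as [Xu and Hu, 2026] limit the order of superlinear convergence. These results do not determine how the linear rate depends on $\kappa$.

We prove that the order $1/\kappa$ cannot be improved, even for $n=3$, for functions of the form (1.2), and with the identity as initial matrix (Theorem 4.1). For each $\kappa$ the slow convergence takes place on one fixed function and lasts forever. The steps are exact line minimizers and also satisfy the Wolfe conditions.

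We prescribe a self-similar sequence first and interpolate a function afterwards. This strategy comes from the nonconvex examples of [Powell, 1984], Dai and Mascarenhas. The main task here is to make the sequence compatible with convexity at the smallest possible order of condition number. Our iterates spiral down a circular cone, making one turn in $4N$ steps. Each step reduces the function by a fraction of order $N^{-2}$, and the condition number is $O(N^2)$.

Section 2 recalls the method and the upper bound. Section 3 constructs the sequence. Section 4 realizes it by a quadratic program and proves the main theorem. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. The BFGS method ([Powell, 1976])

Given $x_0$ and a symmetric positive definite matrix $B_0$, the method sets

$$g_k=\nabla f(x_k),\quad s_k=-\alpha_kB_k^{-1}g_k,\quad x_{k+1}=x_k+s_k,\quad y_k=g_{k+1}-g_k,$$

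$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{\langle s_k,B_ks_k\rangle}+\frac{y_ky_k^T}{\langle y_k,s_k\rangle}. \tag{2.1}$$

Put $\delta_k:=-\langle g_k,s_k\rangle$. The Wolfe conditions on the step length $\alpha_k>0$, with constants $0<c_1<c_2<1$, are

$$f(x_{k+1})\le f(x_k)-c_1\delta_k,\qquad \langle g_{k+1},s_k\rangle\ge-c_2\delta_k .$$

If they hold and $f\in\mathcal F(\mu,L)$ has minimum value $f^*$, then

$$\limsup_{k\to\infty}\,(f(x_k)-f^*)^{1/k}\le1-2c_1(1-c_2)\mu/L. \tag{2.2}$$

We recall the trace and determinant argument, which needs no second derivatives. Since $|y_k|^2\le L\langle y_k,s_k\rangle$,

$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k-\frac{\alpha_k|g_k|^2}{\delta_k}+L,\qquad \det B_{k+1}\ge\frac{1-c_2}{\alpha_k}\det B_k .$$

Thus $\det B_k=O(k^n)$, and the geometric mean of $\delta_j/|g_j|^2$ over $j<k$ is at least $(1-c_2)/L-o(1)$. Step $j$ multiplies $f-f^*$ by at most $1-2c_1\mu\delta_j/|g_j|^2$. The inequality of the means gives (2.2).

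Call a step *balanced* if

$$\langle g_{k+1},s_k\rangle=0,\qquad f(x_{k+1})=f(x_k)-\delta_k/2. \tag{2.3}$$

These are the relations satisfied by an exact step on a quadratic. For strongly convex $f$, a balanced step is the unique minimizer along its line. It satisfies the Wolfe and strong Wolfe conditions whenever $c_1\le1/2$. If moreover $\alpha_k=1$, the step is chosen both by an exact line search and by any such Wolfe search that tests the unit step first.

## 3. A slowly converging sequence

In this section there is no function yet. We construct vectors and matrices that obey the BFGS formulas, together with numbers $a_k$ that will become $2f(x_k)$.

Let $\delta_k>0$ be given for $k\in\mathbb Z$, and suppose that the sums

$$a_k:=\sum_{j\ge k}\delta_j,\qquad V_k:=\sum_{j\ge k}a_j^2/\delta_j$$

are finite. Choose real numbers $m_k$ with $m_k^2=\delta_kV_{k+1}/(\delta_{k-2}V_k)$. Starting from a basis $g_{-2},g_{-1},b_0$ of $\mathbb R^3$, solve in both directions the recurrence

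$$g_k=m_ky_{k-2}+\frac{a_k}{V_k}b_k,\qquad b_{k+1}=b_k-\frac{a_k}{\delta_k}g_k, \tag{3.1}$$

where $y_k=g_{k+1}-g_k$. The passage from $(g_{k-2},g_{k-1},b_k)$ to $(g_{k-1},g_k,b_{k+1})$ has determinant $m_k\neq0$. Each of these triples is therefore a basis, and so is $(y_{k-1},y_{k-2},b_k)$. Define

$$B_k:=\frac{y_{k-1}y_{k-1}^T}{\delta_{k-1}}+\frac{y_{k-2}y_{k-2}^T}{\delta_{k-2}}+\frac{b_kb_k^T}{V_k},\qquad x_k:=B_k^{-1}b_k,\qquad s_k:=-B_k^{-1}g_k. \tag{3.2}$$

**Lemma 3.1**

*These sequences satisfy $x_{k+1}=x_k+s_k$ and (2.1). Moreover,*

$$\langle g_k,s_k\rangle=-\delta_k,\quad\langle g_{k+1},s_k\rangle=0,\quad\langle g_k,x_k\rangle=a_k,\quad\langle b_k,x_k\rangle=V_k .$$

**Proof**

In the inner product defined by $B_k^{-1}$, the vectors $y_{k-1},y_{k-2},b_k$ are orthogonal, with squared lengths $\delta_{k-1},\delta_{k-2},V_k$. By (3.1), $g_k$ has squared length $m_k^2\delta_{k-2}+a_k^2/V_k=\delta_k$, and its product with $b_k$ is $a_k$. This gives the first, third and fourth identities.

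It also shows that $b_{k+1}$ is orthogonal to $g_k$ and has squared length $V_{k+1}$. Hence

$$B_k=\frac{y_{k-1}y_{k-1}^T}{\delta_{k-1}}+\frac{g_kg_k^T}{\delta_k}+\frac{b_{k+1}b_{k+1}^T}{V_{k+1}}. \tag{3.3}$$

Returning to the Euclidean product, we have $\langle y_{k-1},s_k\rangle=\langle b_{k+1},s_k\rangle=0$, so $\langle g_{k+1},s_k\rangle=0$ by (3.1). Comparing (3.2) and (3.3) gives $B_{k+1}=B_k+(y_ky_k^T-g_kg_k^T)/\delta_k$, which is (2.1).

Finally, $x_k+s_k$ has products $0$, $V_{k+1}$ and $a_{k+1}$ with $y_{k-1}$, $b_{k+1}$ and $g_k$, respectively. By (3.1) its product with $g_{k+1}$ is $a_{k+1}$, so its product with $y_k$ is $0$. Therefore $B_{k+1}(x_k+s_k)=b_{k+1}$. ∎

We now choose the $\delta_k$. Let $\varphi=(1+\sqrt5)/2$, let $t$ be near $\varphi^3=2+\sqrt5$, and let $\eta>0$ be small. Let $d_k$ have period four, with

$$(d_0,d_1,d_2,d_3)=(1,\,1,\,t^2,\,\varphi^{-2}).$$

Put

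$$S=d_0+d_1+d_2+d_3,\qquad\rho=1-S\eta,\qquad r=\sqrt\rho,\qquad\delta_k=\eta\,d_k\,\rho^{\lfloor k/4\rfloor}.$$

Take $m_k$ negative for $k\equiv0,1$ and positive for $k\equiv2,3\pmod4$. Increasing $k$ by four multiplies $\delta_k,a_k,V_k$ by $\rho$. Thus (3.1) has periodic coefficients, and $m_0m_1m_2m_3=r^3$. Also

$$a_0=1,\qquad V_k=\frac1{S\eta}\sum_{j=k}^{k+3}\frac{a_j^2}{\delta_j}.$$

Set $\omega_k=V_k/V_{k+1}-1$. For fixed $k$, the quantities $a_k$, $\eta^2V_k$, $\omega_k/\eta$ and $m_k$ are analytic in $(\eta,t)$, including at $\eta=0$. There we have $a_k=1$, $\eta^2V_k>0$, and

$$\frac{\omega_k}\eta=\pi_k:=\frac{S/d_k}{\sum_{i=0}^31/d_i},\qquad (m_0,m_1,m_2,m_3)=(-t^{-1},-\varphi,\,t,\,\varphi^{-1}). \tag{3.4}$$

Fix $j$ and define $G_k,Z_k$ by

$$\langle g_k,x_j\rangle=a_k+\eta G_k,\qquad\langle b_k,x_j\rangle=V_k(1+\eta^2Z_k).$$

Lemma 3.1 gives $G_j=G_{j+1}=Z_j=0$, and (3.1) becomes

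$$G_k=m_k\Big(G_{k-1}-G_{k-2}-\frac{\delta_{k-2}}\eta\Big)+\eta a_kZ_k,\qquad Z_{k+1}=(1+\omega_k)Z_k-\frac{\omega_k}{\eta a_k}G_k .$$

So $G_k$ and $Z_k$ are analytic too. At $\eta=0$ they satisfy

$$G_k=m_k(G_{k-1}-G_{k-2}-d_{k-2}),\qquad Z_{k+1}=Z_k-\pi_kG_k. \tag{3.5}$$

Let $M_0$ be the transition matrix over one period of the homogeneous part of the first equation. It is the product of the four matrices $\begin{pmatrix}0&1\\-m_k&m_k\end{pmatrix}$. Multiplication gives

$$\det M_0=1,\qquad\operatorname{tr}M_0=t-t^{-1}-\varphi+\varphi^{-1}-1=t-t^{-1}-2. \tag{3.6}$$

At $\eta=0$ and $t=\varphi^3$ define

$$E_{jk}:=\tfrac12\sum_{i=j}^{k-1}d_i-G_k,$$

where for $k<j$ the sum means $-\sum_{i=k}^{j-1}d_i$. This number is the limit of

$$\eta^{-1}\big(a_j/2-a_k/2-\langle g_k,x_j-x_k\rangle\big).$$

Its sign decides whether the data are compatible with convexity.

**Lemma 3.2**

*We have $E_{jk}>0$ whenever $j\ne k$, and*

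$$E_{j,k+4}-2E_{jk}+E_{j,k-4}=K_k,$$

*where $K_k$ has period four, $K_0=13-\varphi$, $K_1=K_3=12+11\varphi$ and $K_2=23+34\varphi$.*

**Proof**

Let $\Delta$ be the difference operator with step four in $k$. At $t=\varphi^3$, (3.6) gives $(M_0-I)^2=0$, so $\Delta^2$ annihilates every homogeneous solution of the first equation in (3.5). The sequence $\Delta G$ is such a solution, as is the difference of the sequences $G$ belonging to two values of $j$. Hence $\Delta^2E=-\Delta^2G$ is periodic and independent of $j$.

By periodicity it suffices to consider $0\le j\le3$. Running (3.5) in both directions, with $\varphi^2=\varphi+1$, $d_2=5+8\varphi$ and $d_3=2-\varphi$, gives Table 3.1.

| $k-j$ | $-4$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|---|---|---|---|
| $j=0$ | $25-9\varphi$ | $10+5\varphi$ | $7+7\varphi$ | $2-\varphi$ | $0$ | $1$ | $4+4\varphi$ | $7+12\varphi$ | $1+7\varphi$ |
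| $j=1$ | $13+7\varphi$ | $10+11\varphi$ | $3-\varphi$ | $1$ | $0$ | $1$ | $4+10\varphi$ | $9\varphi-4$ | $11+15\varphi$ |
| $j=2$ | $11+17\varphi$ | $2+\varphi$ | $2$ | $1$ | $0$ | $5+8\varphi$ | $5+3\varphi$ | $14+11\varphi$ | $35+51\varphi$ |
| $j=3$ | $11+15\varphi$ | $5+4\varphi$ | $6+8\varphi$ | $5+8\varphi$ | $0$ | $2-\varphi$ | $5-3\varphi$ | $4+\varphi$ | $13+7\varphi$ |

*Table 3.1. Exact values of $2E_{jk}$.*

The first and last entries of row $j$ add up to $2K_j$. All entries with $k\ne j$ are positive, and the table shows that

$$|E_{j,k+4}-E_{jk}|<K_k\qquad(j-3\le k\le j).$$

Since the second difference is $K_k$, the values in each residue class modulo four increase strictly on either side of the pair $E_{jk},E_{j,k+4}$. They are therefore positive. ∎

Because (3.1) has periodic coefficients, there is a matrix $U$ with $g_{k+4}=rUg_k$ and $b_{k+4}=rUb_k$ for all $k$. Its determinant is $1$, and (3.2) gives $x_{k+4}=rU^{-T}x_k$. We next adjust $t$ so that $U$ is similar to a rotation. Put

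$$\bar K:=S^{-1}\sum_{i=0}^3\pi_iK_i .$$

This is a weighted mean of the $K_i$, so $\bar K\ge K_0$.

**Lemma 3.3**

*There is an analytic function $t(\eta)$ with $t(0)=\varphi^3$ such that, for small $\eta>0$, the eigenvalues of $U$ are $1,e^{i\theta},e^{-i\theta}$, where*

$$2-2\cos\theta=2\bar K\eta+O(\eta^2).$$

**Proof**

With $h_k=(a_k/V_k)b_k$, the recurrence (3.1) reads

$$g_k=m_k(g_{k-1}-g_{k-2})+h_k,\qquad h_{k+1}=\frac{a_{k+1}}{a_k}\big(h_k+\omega_k(h_k-g_k)\big).$$

Let $M$ be its transition matrix from $k=0$ to $k=4$ in the variables $(g_{k-2}-h_k,\,g_{k-1}-h_k,\,h_k)$. This matrix is analytic in $(\eta,t)$ and has the same eigenvalues as $rU$. At $\eta=0$ it equals $\operatorname{diag}(M_0,1)$.

The scalar solution with $g_{-2}=g_{-1}=h_0=1$ has $h_k-g_k=O(\eta)$. Hence $M_{33}=h_4=\rho+O(\eta^2)$. Both off-diagonal blocks of $M$ are $O(\eta)$, so (3.6) yields

$$\det(M-rI)=-\tfrac12S\eta\,(4-t+t^{-1})+O(\eta^2).$$

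Divide by $\eta$. The factor $4-t+t^{-1}$ has a simple zero at $\varphi^3$, so the implicit function theorem gives $t(\eta)$ for which $U$ has eigenvalue $1$. The characteristic polynomial of $U$ is then $(z-1)\big((z-1)^2+\chi z\big)$ for some real $\chi$.

To find $\chi$, take $j=0$ and consider

$$\zeta_l:=\langle U^lb_0,x_0\rangle/V_0=r^l(1+\eta^2Z_{4l}).$$

By the Cayley–Hamilton theorem,

$$\zeta_3-3\zeta_2+3\zeta_1-\zeta_0=-\chi(\zeta_2-\zeta_1).$$

By (3.5) and Lemma 3.2, the left side is $\eta^2\sum_i\pi_iK_i+O(\eta^3)$. Also $\zeta_2-\zeta_1=-S\eta/2+O(\eta^2)$. Thus $\chi=2\bar K\eta+O(\eta^2)$. This number is small and positive, so it equals $2-2\cos\theta$ for a real $\theta$. ∎

**Theorem 3.1**

*For every sufficiently large integer $N$, the sequences of Lemma 3.1 can be chosen with $a_0=1$ and the following properties.*

*(i) $a_{k+1}\ge(1-C/N^2)a_k$ for all $k$.*

*(ii) The vectors $\hat x_k=x_k/\sqrt{a_k}$ and $\hat g_k=g_k/\sqrt{a_k}$ have period $4N$ and length at most $C$. They satisfy $\langle\hat g_k,\hat x_k\rangle=1$ and*

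$$1-\langle\hat g_k,\hat x_j\rangle\ge c\,\big(|\hat x_k-\hat x_j|^2+N^{-2}\big)\qquad(k\not\equiv j\bmod 4N). \tag{3.7}$$

*(iii) The smallest eigenvalue of $B_0$ is at least $c$, the middle one is at most $CN^2$, and $\det B_0\le CN^6$. Moreover $B_0=Q_0^TQ_0$, where the first two rows of $Q_0$ have length at most $CN$ and the first two columns of $Q_0^{-1}$ have length at most $C$.*

**Proof**

By Lemma 3.3 and continuity, we can choose $\eta$ so that $\theta=2\pi/N$. Then $c\le\eta N^2\le C$ and $U^N=I$. This proves (i) and the periodicity in (ii).

The product $\langle\hat g_k,\hat x_j\rangle$ is unchanged when four is added to both indices. For $0\le i,j\le4$ put

$$e(l):=\eta^{-1}\big(1-\langle\hat g_{i+4l},\hat x_j\rangle\big).$$

For fixed $l$, the definition of $G_k$ gives $e(l)=E_{j,i+4l}+O(\eta)$. On the other hand, $e(l)$ is a linear combination of $1$, $\cos l\theta$ and $\sin l\theta$, so it is determined by its values at $0,\pm1$:

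$$e(l)=e(0)+\frac{e(1)-e(-1)}2\,\frac{\sin l\theta}{\sin\theta}+\big(K_i+O(\eta)\big)\frac{1-\cos l\theta}{2-2\cos\theta}. \tag{3.8}$$

The term $O(\eta)$ here does not depend on $l$. For $|l|\le N/2$, the quotient of sines is at most $|l|$ in absolute value, and the last quotient lies between $2l^2/\pi^2$ and $l^2/2$. Thus $e(l)\ge cl^2$ once $|l|$ exceeds an absolute constant. Lemma 3.2 handles the finitely many remaining $l$. Writing $\operatorname{dist}$ for cyclic distance modulo $4N$, we obtain

$$1-\langle\hat g_k,\hat x_j\rangle\ge c\,\operatorname{dist}(k,j)^2/N^2. \tag{3.9}$$

Since $K_i$ does not depend on $j$, subtracting two instances of (3.8) also gives

$$|\langle\hat g_k,\hat x_{j+1}-\hat x_j\rangle|\le C/N\qquad\text{for all }j,k. \tag{3.10}$$

Let $\gamma_i=K_i/(2\bar K)$, so that $0<\gamma_0\le1/2$. By (3.8) and Lemma 3.3, uniformly in $l,l'$ as $N\to\infty$,

$$\langle\hat g_{i+4l},\hat x_{4l'}\rangle=1-\gamma_i+\gamma_i\cos(l-l')\theta+o(1). \tag{3.11}$$

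For $i=0$ and large $N$ this array has rank three. Hence the three vector coefficients of $\cos l\theta$, $\sin l\theta$ and $1$ in $\hat x_{4l}$ are independent. Our construction is invariant under a linear change of the $x_k$ and the dual change of the $g_k,b_k$. We may therefore assume

$$\hat x_{4l}=(\cos l\theta,\ \sin l\theta,\ 1).$$

Then (3.11) gives

$$\hat g_{i+4l}=(\gamma_i\cos l\theta,\ \gamma_i\sin l\theta,\ 1-\gamma_i)+o(1).$$

The $\hat g_k$ are thus bounded, and three of them form a matrix with bounded inverse. By (3.10), $|\hat x_{j+1}-\hat x_j|\le C/N$. Together with (3.9), this proves (ii).

For (iii), let $Q_0$ have rows $g_0/\sqrt{\delta_0}$, $y_{-1}/\sqrt{\delta_{-1}}$ and $b_1/\sqrt{V_1}$. By (3.3), $B_0=Q_0^TQ_0$. The first two rows have length $O(N)$, which also bounds the middle eigenvalue. The columns of $Q_0^{-1}=B_0^{-1}Q_0^T$ are

$$-\frac{s_0}{\sqrt{\delta_0}},\qquad\frac{s_{-1}}{\sqrt{\delta_{-1}}},\qquad\frac{x_0+s_0/\delta_0}{\sqrt{V_1}}.$$

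They are bounded, because $|s_0|,|s_{-1}|=O(1/N)$ and $V_1\ge cN^4$. This bounds the smallest eigenvalue.

Finally, by (3.1), the vectors $y_{-1},y_{-2},b_0/V_0$ are combinations of $g_{-2},g_{-1},g_0$ with bounded coefficients. Each has product $O(N^{-2})$ with $\hat x_4-\hat x_0$, a vector of length at least $c/N$. Their determinant is therefore $O(1/N)$, and (3.2) gives

$$\det B_0\le \frac{CV_0}{N^2\delta_{-1}\delta_{-2}}\le CN^6.\qquad∎$$

## 4. Realization by a quadratic program and the main theorem

Keep the data of Theorem 3.1 for $k\ge0$, and put $F_k=a_k/2$. From now on negative indices refer to new, preliminary iterates, which will lead from a well-conditioned matrix to $B_0$.

Let $\mu>0$ be small and let $\Lambda=N^2/\mu$. For triples $T=(x,g,F)$ and $T'=(x',g',F')$ define

$$\Phi(T,T'):=F-F'-\langle g',x-x'\rangle-\frac\mu2|x-x'|^2-\frac1{2\Lambda}|g-g'-\mu(x-x')|^2 .$$

Write $O=(0,0,0)$. The inequalities $\Phi\ge0$ are the interpolation conditions of [Taylor, Hendrickx and Glineur, 2017]. We use their transformation of the data. Homogeneity then lets one finite quadratic program interpolate our infinite sequence.

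**Lemma 4.1**

*There are absolute constants $\mu_0,R>0$ with the following property. Let $\mu\le\mu_0$, and let $T_k=(x_k,g_k,F_k)$, $k<0$, be a finite, possibly empty, family with*

$$\Phi(T_k,T_l)>0\ \ (k\ne l),\qquad\min\{\Phi(T_k,O),\Phi(O,T_k)\}>R(|x_k|+|g_k|). \tag{4.1}$$

*Then there is $f\in\mathcal F(\mu,\mu+\Lambda)$ with $\min f=f(0)=0$ such that $f(x_k)=F_k$ and $\nabla f(x_k)=g_k$ for these indices and for all $k\ge0$. For any prescribed $\lambda>0$, this function has the form (1.2), up to an additive constant, for a feasible problem (1.1).*

**Proof**

For $j\in\mathbb Z/4N\mathbb Z$ put

$$\hat v_j=\hat g_j-\mu\hat x_j,\qquad\hat z_j=\hat x_j-\hat v_j/\Lambda,\qquad \ell_j=\langle\hat v_j,\hat z_j\rangle^{1/2}.$$

For small $\mu$ we have $\ell_j^2=1-\mu|\hat x_j|^2-|\hat v_j|^2/\Lambda\in[1/4,1]$. Consequently $|\ell_i-\ell_j|\le C(\mu|\hat x_i-\hat x_j|+1/\Lambda)$. For $i\ne j$, expansion and (3.7) give

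$$\begin{aligned}
\ell_i\ell_j-\langle\hat v_i,\hat z_j\rangle
&=1-\langle\hat g_i,\hat x_j\rangle-\frac\mu2|\hat x_i-\hat x_j|^2-\frac{|\hat v_i-\hat v_j|^2}{2\Lambda}-\frac{(\ell_i-\ell_j)^2}2\\
&\ge(c-C\mu)\big(|\hat x_i-\hat x_j|^2+N^{-2}\big)>0 .
\end{aligned}$$

For a small $\nu>0$ define $\Gamma_{jj}=\ell_j^2$, and $\Gamma_{ij}=(1-\nu)\ell_i\ell_j$ for $i\ne j$. Then $\Gamma$ is positive definite and $\Gamma_{ij}\ge\langle\hat v_i,\hat z_j\rangle$, with equality only for $i=j$.

For $k<0$ put $v_k=g_k-\mu x_k$, $z_k=x_k-v_k/\Lambda$, $\psi_k=\Phi(T_k,O)$ and $\psi_k^*=\Phi(O,T_k)$. Expansion gives, also for $k=l$,

$$\psi_k+\psi_l^*-\langle v_l,z_k\rangle=\Phi(T_k,T_l). \tag{4.2}$$

Introduce nonnegative variables $\hat w_j$ and $w_k$, subject to $\frac12\sum_j\hat w_j+\sum_kw_k\le1$. Write $v=\sum_j\hat w_j\hat v_j+\sum_kw_kv_k$, and define

$$f(x):=\frac\mu2|x|^2+\max_{\hat w,w}\Big\{\langle x,v\rangle-\frac{|v|^2}{2\Lambda}-\frac12\langle\hat w,\Gamma\hat w\rangle-\sum_{k<0}\Big(\psi_k^*w_k+\frac\nu2(w_k^2-w_k)\Big)\Big\}. \tag{4.3}$$

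The maximum is the conjugate of a $1/\Lambda$-strongly convex function of $v$. Hence $f\in\mathcal F(\mu,\mu+\Lambda)$, and $\nabla f(x)=\mu x+v$ at the maximizer. Take $R$ to be four times an absolute bound for the $|\hat v_j|$ and $|\hat z_j|$, and take $\nu$ sufficiently small.

Let $x=\tau\hat x_j$ with $0\le\tau\le1$. Set $\hat w_j=\tau$ and all other variables to zero. The partial derivatives of the maximand are

$$\tau(\langle\hat v_i,\hat z_j\rangle-\Gamma_{ij})\le0\quad\text{and}\quad\tau\langle v_l,\hat z_j\rangle-\psi_l^*+\nu/2<0,$$

and the one for $\hat w_j$ vanishes. This choice is therefore optimal. It gives $f(x)=\tau^2/2$ and $\nabla f(x)=\tau\hat g_j$, which covers the origin and all $x_k$ with $k\ge0$.

Let $x=x_k$ with $k<0$. Set $w_k=1$ and all other variables to zero. The derivative for $w_k$ is $\psi_k-\nu/2>0$. By (4.1) and (4.2), it exceeds the derivative $\langle v_l,z_k\rangle-\psi_l^*+\nu/2$ for every other $w_l$. It also exceeds twice the derivative $\langle\hat v_i,z_k\rangle$ for every $\hat w_i$. So this choice is optimal, and it gives $f(x_k)=F_k$ and $\nabla f(x_k)=g_k$.

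To obtain the form (1.2), write

$$\frac\mu2|x|^2=\max_{u^+,u^-\ge0}\Big\{\langle x,u^+-u^-\rangle-\frac{|u^+|^2+|u^-|^2}{2\mu}\Big\}.$$

Turn the inequality on $(\hat w,w)$ into an equation with a slack variable. Add the square of its left side, which is constant on the feasible set, to the cost. The cost now has a positive definite Hessian in all variables. After the variables $\xi$ are rescaled, this Hessian dominates $I/\lambda$, so the cost equals $\Theta(\xi)+|\xi|^2/(2\lambda)$ with $\Theta$ convex. The three coupling constraints are $u^--u^+-v=0$, and they can be satisfied. ∎

**Theorem 4.1**

*There are absolute constants $C,\kappa_0$ such that the following holds for every $n\ge3$, $\kappa\ge\kappa_0$ and $\lambda>0$. For each of (a), (b), (c) there are a starting point and a strongly convex function $f$ on $\mathbb R^n$, of the form (1.2) and with condition number at most $\kappa$, for which the BFGS method with exact line searches takes only balanced steps and behaves as stated.*

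*(a) For a suitable $B_0$, all step lengths equal one, and for all $k$,*

$$f(x_{k+1})-f^*\ge(1-C/\kappa)\,(f(x_k)-f^*)>0. \tag{4.4}$$

*(b) For $B_0=I$, all step lengths after the first two equal one, and for all $k$,*

$$f(x_k)-f^*\ge\kappa^{-7}(1-C/\kappa)^k\,(f(x_0)-f^*)>0. \tag{4.5}$$

*(c) For $B_0=I$, all step lengths equal one, and (4.4) holds for all sufficiently large $k$.*

**Proof**

It suffices to treat $n=3$. Further coordinates can be given a separate quadratic term, with curvature between the two constants of $f$, and started at zero. Positive scaling and invertible linear changes of variable preserve the representation in Lemma 4.1.

In each case $\mu$ will be a small absolute constant, and the condition number will be at most $C_0N^2$ for an absolute $C_0\ge1$. We take $N=\lfloor\sqrt{\kappa/C_0}\rfloor$. Preliminary iterates receive the values $F_k=F_{k+1}+\delta_k/2$, and the sequence is renumbered at the end.

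**(a)** Apply Lemma 4.1 without preliminary iterates. By Lemma 3.1 and $F_k-F_{k+1}=\delta_k/2$, the unit steps are balanced. Theorem 3.1(i) gives (4.4).

**(b)** Let $P$ be the plane spanned by eigenvectors for the two smallest eigenvalues of $B_0$. Let $e$ be its unit normal, with eigenvalue $\beta$. Choose a $B_0$-orthonormal basis $p,\tilde p$ of $P$ with $\langle g_0,p\rangle=0$, and put $q=B_0p$, $\tilde q=B_0\tilde p$. Then

$$B_0=qq^T+\tilde q\tilde q^T+\beta ee^T,\qquad|p|,|\tilde p|\le C,\qquad c\le|q|,|\tilde q|\le CN .$$

A bar will denote orthogonal projection on $P$. With $\sigma=N^5$ set

$$\begin{aligned}
g_{-1}&=g_0+\sigma q,& s_{-1}&=-\sigma p,\\
g_{-2}&=g_{-1}+\tilde\sigma\tilde q,& s_{-2}&=-\tilde\sigma\big(\tilde p-\langle g_0,\tilde p\rangle p/\sigma\big),
\end{aligned}$$

and $x_k=x_{k+1}-s_k$. Here $\tilde\sigma$ is chosen so that $|\tilde\sigma\tilde q|=|\bar g_{-1}|$ and $\langle\tilde\sigma\tilde q,\bar g_{-1}\rangle\le0$. Thus $cN^4\le|\tilde\sigma|\le CN^6$. Both steps satisfy $\langle g_{k+1},s_k\rangle=0$, with $\delta_{-1}=\sigma^2$ and $\delta_{-2}=\tilde\sigma^2$.

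We first find a starting matrix that produces these steps. The vector $\bar g_{-2}$ bisects the angle between the independent vectors $\bar g_{-1}$ and $\tilde\sigma\tilde q$. Its angle with $\bar g_{-1}$ therefore lies in $[\pi/4,\pi/2)$, and its angle with $-s_{-2}$ is at most $\pi/4$. Let $u,u'$ be the unit vectors along $\bar g_{-2}$ and $-s_{-2}$, and let $u^\perp\in P$ be a unit vector orthogonal to $u$. Put

$$e'=e-\frac{\langle g_0,e\rangle}\sigma\,p,\qquad W=\frac{u'u'^T}{\langle u,u'\rangle}+u^\perp(u^\perp)^T+e'e'^T .$$

The matrix $W$ is positive definite with bounded condition number. Both $g_{-1}$ and $g_{-2}$ are orthogonal to $e'$. Hence $Wg_{-2}$ is a positive multiple of $-s_{-2}$, and $Wg_{-1}\in P$.

Start with $B_{-2}=\beta W^{-1}$. The first direction is that of $s_{-2}$. For our exact steps the inverse form of (2.1) is

$$B_{k+1}^{-1}=(I-s_ky_k^T/\delta_k)\,B_k^{-1}\,(I-y_ks_k^T/\delta_k)+s_ks_k^T/\delta_k .$$

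It shows that the second direction lies in $P$ and is orthogonal to $y_{-2}$. Being a descent direction, it is that of $s_{-1}$.

By (2.1), the matrix obtained after these two steps agrees with $qq^T+\tilde q\tilde q^T$ on $s_{-1}$ and $s_{-2}$, and hence on $P$. The inverse formula shows that $\langle e,B_k^{-1}e\rangle$ remains $1/\beta$. So that matrix is $B_0$.

Next we check (4.1). Compare $T_{-1},T_{-2}$ with the triples of the quadratic $\frac12\langle x,B_0x\rangle$ at $\sigma p$ and $\sigma p+\tilde\sigma\tilde p$. For two triples of this quadratic at points differing by $z\in P$, Theorem 3.1(iii) gives

$$\Phi\ge(\tfrac12-C\mu)\langle z,B_0z\rangle\ge\tfrac14\langle z,B_0z\rangle .$$

For distinct members of the set consisting of the two comparison triples and $O$, this is at least $cN^8$. The actual data differ from the comparison data by $O(N)$, and all points and gradients are $O(N^6)$. Each value of $\Phi$ thus changes by $O(N^7)$, and (4.1) holds for large $N$.

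Apply Lemma 4.1 and replace $f(x)$ by $f(W^{1/2}x)/\beta$. By the invariance of BFGS under such changes, the starting matrix becomes $I$. The condition number grows by a bounded factor. Since $F_{-2}/F_0\le CN^{12}\le\kappa^7$, we obtain (4.5).

**(c)** We run the method backwards, using a product form of the update (cf. [Brodlie, Gourlay and Greenstadt, 1973]). Let $e_1,e_2,e_3$ be the coordinate vectors. Begin with the matrix $Q_0$ from the proof of Theorem 3.1, with $u_0=e_1$ and $\sigma_0=\sqrt{\delta_0}$, so that $g_0=\sigma_0Q_0^Tu_0$. Given a unit vector $u_k\perp u_{k+1}$ and a number $\tau_k\ne0$, define

$$\begin{gathered}
Q_k=(I+\tau_ku_ku_{k+1}^T)Q_{k+1},\qquad\sigma_k=\sigma_{k+1}/\tau_k,\qquad B_k=Q_k^TQ_k,\\
q_k=Q_k^Tu_k,\qquad p_k=Q_k^{-1}u_k,\qquad g_k=\sigma_kq_k,\qquad x_k=x_{k+1}+\sigma_kp_k .
\end{gathered} \tag{4.6}$$

Then

$$s_k=-B_k^{-1}g_k,\qquad\langle g_{k+1},s_k\rangle=0,\qquad\delta_k=\sigma_k^2,\qquad y_k=-\sigma_kQ_{k+1}^Tu_k .$$

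Since $Q_k^T$ and $Q_{k+1}^T$ agree on the orthogonal complement of $u_k$, we have $B_{k+1}-B_k=(y_ky_k^T-g_kg_k^T)/\delta_k$. Thus (4.6) describes an exact BFGS step with step length one. We shall use such steps to follow a path from $Q_0$ to a multiple of an orthogonal matrix.

*The path.* Put $\beta=(\det B_0)^{1/3}$, so that $c\le\sqrt\beta\le CN$. Let $X$ and $Y$ consist of the first two columns of $Q_0^T$ and $Q_0^{-1}$, respectively. Then $X^TY=I$, $\|X\|\le CN$ and $\|Y\|\le C$.

First move $Y$ linearly to its projection $X(X^TX)^{-1}$ on the range of $X$. Then move the singular values of $X$ linearly to $\sqrt\beta$, keeping $Y=X(X^TX)^{-1}$. The relation $X^TY=I$ and both bounds persist. At each time, complete $X^T$ by a third row equal to $\det Q_0$ times the cross product of the columns of $Y$.

This gives a continuous path of matrices $Q$ with constant determinant, ending with $Q^TQ=\beta I$. By compactness,

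$$|Q^Tu|\le CN,\qquad|Q^{-1}u|\le C \tag{4.7}$$

whenever $Q$ is sufficiently near the path and $u$ is sufficiently near $e_1$ or $e_2$. The neighborhoods may depend on $N$, but $C$ does not.

*Following the path.* For a small angle $\vartheta>0$ put

$$\begin{aligned}
v&=\cos\vartheta\,e_2+\sin\vartheta\,e_3,& v'&=\cos\vartheta\,e_1+\sin\vartheta\,(\cos\vartheta\,e_3-\sin\vartheta\,e_2),\\
w&=\cos\vartheta\,e_1+\sin\vartheta\,e_3,& w'&=\cos\vartheta\,e_2+\sin\vartheta\,(\cos\vartheta\,e_3-\sin\vartheta\,e_1).
\end{aligned}$$

Adjacent vectors in the list $v',v,e_1,e_2,w,w'$ are orthogonal. Let the $u_k$ repeat a closed walk of ten steps from $e_1$ that traverses each adjacent pair in both directions.

The ten matrices $u_ku_{k+1}^T$ span the matrices of trace zero. Indeed, the three middle pairs give all off-diagonal matrix units, and the two outer pairs have diagonals proportional to $(0,-1,1)$ and $(-1,0,1)$. So the product of the ten factors in (4.6), as a function of the $\tau_k$, is a submersion into $SL(3,\mathbb R)$ near zero.

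For small $\bar\tau>0$, let $\mathcal U$ be the set of these products with $0<|\tau_k|<\bar\tau$. It is open and dense in a neighborhood of $I$. For $J\in SL(3,\mathbb R)$ near $I$, the sets $\mathcal U$ and $\mathcal U^{-1}J$ therefore meet. Hence $\mathcal U\mathcal U$ contains a neighborhood of $I$.

Subdividing the path finely, we reach its endpoint exactly after finitely many steps (4.6) with $0<|\tau_k|<\bar\tau$. All intermediate matrices stay near the path when $\bar\tau$ is small, so (4.7) gives $|q_k|\le CN$ and $|p_k|\le C$.

*Interpolation.* Fix $N$ and let $\bar\tau\to0$. Since $|\sigma_l|\le\bar\tau^{\,l-k}|\sigma_k|$ for $k\le l\le0$, we have, uniformly in $k<0$,

$$|\sigma_k|\to\infty,\qquad x_k=\sigma_k(p_k+o(1)),\qquad F_k=\sigma_k^2(\tfrac12+o(1)).$$

Let $T$ be $O$ or any $T_l$ with $k<l<0$. Since $\langle q_k,p_k\rangle=1$, both $\Phi(T_k,T)$ and $\Phi(T,T_k)$ equal

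$$\sigma_k^2\Big(\frac12-\frac\mu2|p_k|^2-\frac{|q_k-\mu p_k|^2}{2\Lambda}+o(1)\Big)\ge\frac{\sigma_k^2}4 .$$

Thus (4.1) holds for small $\bar\tau$. Apply Lemma 4.1 and divide $f$ by $\beta$. The starting matrix becomes $I$, and the iterates and step lengths are unchanged. ∎

**Corollary 4.1**

*Let $n\ge3$ and $\kappa\ge\kappa_0$, and fix Wolfe constants $0<c_1<c_2<1$ with $c_1\le1/2$. Consider all BFGS sequences with $B_0=I$ and Wolfe steps, on all functions on $\mathbb R^n$ with condition number at most $\kappa$. The supremum of $\limsup_k(f(x_k)-f^*)^{1/k}$ over these sequences lies between*

$$1-C/\kappa\qquad\text{and}\qquad1-2c_1(1-c_2)/\kappa .$$

*The same is true if only functions of the form (1.2) are admitted. In example (b), reducing $f-f^*$ by a factor $\epsilon\le\kappa^{-14}$ takes at least $c\kappa\log(1/\epsilon)$ iterations.*

**Proof**

The bounds follow from (2.2) and Theorem 4.1. For the last assertion, (4.5) requires $(1-C/\kappa)^k\le\kappa^7\epsilon\le\sqrt\epsilon$. ∎

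**Remarks**

1. The maximizer in (4.3) satisfies strict complementarity at every iterate, so $f$ is quadratic near each $x_k$. Convolution with a sufficiently narrow symmetric mollifier preserves the class $\mathcal F(\mu,L)$ and any finite number of these gradients, and it changes the relevant values arbitrarily little. For each fixed $\epsilon\le\kappa^{-14}$, the bound $\Omega(\kappa\log(1/\epsilon))$ for exact line searches therefore holds on a $C^\infty$ function as well.

2. With exact line searches and the same initial data, all members of the convex Broyden class generate the same points ([Dixon, 1972]). The bounds (4.4) and (4.5) thus apply to this whole class, including the DFP method.

3. These are worst-case results. The number of variables in the quadratic program grows with $\kappa$, and we do not claim that the slow sequences are typical or stable under perturbation. We have not determined the worst-case rate for $n=2$. The matching upper bound (2.2) concerns Wolfe steps, and an exact step on a general function need not be one.
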